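# Private Learning Beyond an Honest Majority: Trading Off Privacy, Utility and Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** If fewer than half of $n$ users collude, secure computation lets them run any differentially private learner with no trusted curator and no cryptographic assumption. General secure computation becomes impossible at one half. We ask whether private learning falls back to statistical queries at the same point, and show that it does not. Every concept class whose members have small pairwise intersections can be learned agnostically, under all distributions and from polynomially many samples, against $n/2+n^{1-c}$ computationally unbounded semi-honest users, for any constant $c>0$. Such classes can require exponentially many statistical queries, and the excess $n^{1-c}$ cannot be raised to $n^{1-o(1)}$. For recovering a line held by a $\lambda$ fraction of the users with a constant privacy parameter, we determine the critical fraction of colluders exactly: it is $(1+\lambda)/2$. We also learn $d$-bit parities agnostically under the uniform distribution from $2^{O(d/\log d)}$ samples against $n/2+n^{1-c}$ colluders. The lower bounds allow arbitrary interaction.

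## 1 Introduction

Federated learning lets users train a model without giving their records to a curator. How much they can learn under differential privacy depends on how many of them may pool what they see. If fewer than half collude, the users can emulate a curator [2] and learn any finite class $\mathcal C$ from $O(\log|\mathcal C|)$ samples at constant accuracy and privacy [4]. If each user randomizes alone, learning reduces to statistical queries (SQ), which can cost exponentially more [4].

Zhang et al. [1] analyze protection mechanisms by expressing their effect as a total variation distance. A bounded likelihood ratio converts that distance into leakage, and a triangle inequality then yields a no-free-lunch theorem. In their analysis randomization costs utility and secret sharing does not, but the size of a coalition is not a parameter. For exact secure computation its role is known: a Boolean function that can be computed privately against $\lceil n/2\rceil$ parties is a sum modulo 2 of local functions [3]. For learning, exponential lower bounds are known for several restricted kinds of protocol under heavy collusion [5, 6]. These results leave the following problem open: *is an honest majority necessary for information-theoretically private learning beyond statistical queries, and if not, where is the limit?*

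Total variation bounds also appear in our analysis: for each candidate hypothesis in a protocol, and for each cut of the network in a converse. The results are as follows.

- We give a protocol that screens exponentially many hypotheses against a dishonest majority, and spends privacy only on those that fit part of the data (**Theorem 4.2**).
- We prove a no-free-lunch theorem for arbitrary interactive protocols (**Theorem 4.4**). The two bounds meet at the collusion fraction $(1+\lambda)/2$ (**Theorem 4.5**).
- We obtain distribution-free agnostic learners with polynomial sample complexity for classes that are exponentially hard for statistical queries (**Theorem 5.1**). We also obtain a subexponential learner for parities (**Theorem 5.4**). To our knowledge, neither was known even for exactly $n/2$ unbounded colluders.

All of our bounds concern the number of samples. The protocols use exponential communication.

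## 2 Related Work

We review trust models for private learning, and then secure computation without an honest majority.

### 2.1 Trust Models for Private Learning

Kasiviswanathan et al. [4] gave the generic central learner and proved the equivalence of local learning with SQ learning. Our model of private channels and coalitions is that of Beimel, Nissim and Omri [7]. With an honest majority, two rounds of shuffling already emulate a curator [8].

Cheu and Ullman [5] proved that agnostic parity learning needs $\Omega(2^{d/2})$ samples in the one-round shuffle model if privacy must survive with only a third of the users. Chen et al. [10] proved shuffle lower bounds in terms of the number of messages, and Asi et al. [11] study selection through federated interfaces. With several servers, Steinke [9] performs selection using computationally secure protocols. Cheu and Yan [6] proved exponential lower bounds for non-interactive multi-server protocols against unbounded adversaries.

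Our converse borrows from [5] the padding with uninformative users and the user-by-user hybrid. Interaction requires a further argument, of cut-and-paste type [17]. Our hard class, lines in a finite plane, was shown to be SQ-hard by Feldman [14].

### 2.2 Secure Computation without an Honest Majority

The zero-one law of [3] does not extend to non-Boolean functions, for which there is a hierarchy of thresholds [12]. Halevi et al. [13] combine full security against minorities with a weaker guarantee against majorities. The encoding of a conjunction as a sum of random group elements, which we use, appears in that line of work. Our new step is to have each conjunction tested by the *complement* of the users who supply it.

We also use randomized response [18], the proof of the Johnson bound, and the propose-test-release pattern [15].

## 3 A Framework for Private Learning under Collusion

This section fixes the notation, the threat model and the two protection mechanisms that we combine.

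### 3.1 Notations

| Notation | Meaning |
|---|---|
| $x=(x_1,\dots,x_n)\in\mathcal X^n$ | Records of the users, with $\mathcal X$ finite |
| $t$ | Largest coalition size, with $n/2\le t\le n-1$ |
| $h=n-t$ | Guaranteed number of honest users |
| $w=2t-n$ | Excess collusion, so that $t=h+w$ and $n=2h+w$ |
| $T,\ H$ | A coalition and its complement |
| $\lvert z_S\rvert$ | Number of ones of $z\in\{0,1\}^n$ in the set $S$ |
| $Pf$ | Expectation of $f$ under $P$ |
| $\mathrm{TV}$ | Total variation distance |

### 3.2 Protocols and the Adversary

Users have independent private coins and pairwise private channels. They exchange finite messages for finitely many rounds. To *publish* a value is to send it to everyone, and the output of a protocol is always published.

A coalition is fixed in advance, follows the protocol, and has unlimited computing power. Its view consists of its members' records, coins and messages.

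**Definition 3.1 (Privacy under collusion [7]).** A protocol is *$(\varepsilon,\delta,t)$-private* if, for every $T$ with $|T|\le t$, all $x,x'$ differing only in the record of one user $i\notin T$, and every event $E$,
$$\Pr[\mathrm{View}_T(x)\in E]\le e^{\varepsilon}\Pr[\mathrm{View}_T(x')\in E]+\delta .$$

It suffices to check $|T|=t$, since a smaller coalition can be enlarged while avoiding $i$. Two distributions that satisfy this inequality in both directions are called *$(\varepsilon,\delta)$-close*.

**Remark:** Privacy is required for every dataset. Distributional assumptions enter only the utility guarantees. Locally private protocols are $(\varepsilon,\delta,n-1)$-private.

### 3.3 Protection Mechanisms

**Randomization.** Randomized response with correlation $\rho\in(0,1)$ keeps a bit with probability $(1+\rho)/2$ and flips it otherwise. Its privacy parameter is
$$\varepsilon_\rho=\ln\frac{1+\rho}{1-\rho}.$$

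**Secret sharing.** We use the following theorem of Ben-Or, Goldwasser and Wigderson [2], called BGW below. Any function of $k$ parties' finite inputs can be computed without error, in such a way that the view of any semi-honest set of fewer than $k/2$ parties can be sampled exactly from their inputs and the output.

### 3.4 List-Bounded Data

Consider a finite family of queries $\varphi_\theta:\mathcal X\to\{0,1\}$, $\theta\in\Theta$, and a baseline $\beta\in[0,1]$. For $S\subseteq[n]$, put
$$\Delta_\theta(S)=\sum_{i\in S}\big(\varphi_\theta(x_i)-\beta\big),\qquad \Delta_\theta=\Delta_\theta([n]).$$

**Definition 3.2.** The dataset $x$ is *$(\gamma,L)$-list-bounded* if, for every $S\subseteq[n]$, at most $L$ queries have $\Delta_\theta(S)>\gamma n$.

Our learners do not assume this property. They enforce or certify it privately.

## 4 The Collusion Threshold in Private Learning

We construct the protocol, prove the converse, and then show that the two meet.

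### 4.1 Trade-off between Privacy and Collusion

The basic tool detects a large number of ones, and reveals almost nothing when neither side has many.

**Lemma 4.1 (Gate).** Let $m\ge0$ be an integer, $\zeta>0$ and $M=2m+w+1$. There is a protocol on inputs $z\in\{0,1\}^n$ with the following properties.

1. It publishes a bit that equals $\mathbf 1\{|z|\ge M\}$ with probability at least $1-\zeta$.
2. Let $|T|=t$. If $z_T=z'_T$, $|z_T|\le m+w$ and $|z_H|,|z'_H|\le m$, then the views of $T$ on $z$ and $z'$ are within total variation distance $\zeta$.

For every set $I$ of $M$ users, the other $2(h-m)-1$ users form a committee that tests whether all bits in $I$ are one. If $I$ has more than $m$ honest members, one of them holds a zero, and that user's mask hides everything. Otherwise the committee has an honest majority. No coalition is large enough to defeat both protections.

Applying the gate to randomized answers gives a protocol that we call **Screen**.

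**Theorem 4.2 (Screening).** Let $\rho,\gamma,\delta\in(0,1)$ and $n\ge 3\ln(8|\Theta|/\delta)/(\rho\gamma)^2$. Screen publishes a list of queries with the following guarantees.

1. *Utility.* For every dataset, with probability at least $1-\delta$, the list contains every $\theta$ with $\Delta_\theta\ge w/\rho+6\gamma n$ and no $\theta$ with $\Delta_\theta\le3\gamma n$.
2. *Privacy.* Let $|T|=t$, and let $x,x'$ differ in one record outside $T$. If $x$ is $(\gamma,L)$-list-bounded, the two views of $T$ are $(2L\varepsilon_\rho,\delta)$-close.

Both statements are proved in Appendix A.

### 4.2 Trade-off between Utility and Collusion

Order the users, and let $V_j$ be the collection of all messages between $\{1,\dots,j\}$ and $\{j+1,\dots,n\}$. Give each user a reference law and an alternative law for its record, and draw the records independently. Let $M_j$ be the law of $V_j$ under the reference laws.

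The next lemma bounds the effect of switching many users by the effects of switching one at a time. Each of these effects is measured at the reference.

**Lemma 4.3.** Let $D_j$ be the total variation distance from $M_j$ to the law of $V_j$ when users $1,\dots,j$ all switch to their alternative laws. Let $\mu_j^-$ and $\mu_j^+$ be the laws of $V_{j-1}$ and $V_j$ when only user $j$ switches. Then every protocol satisfies
$$D_j\le D_{j-1}+\mathrm{TV}(\mu_j^-,M_{j-1})+\mathrm{TV}(\mu_j^+,M_j).$$

Privacy controls the last two terms whenever the users before $j$ and the users after $j$ are both admissible coalitions. This holds for at least $w$ positions. Write $\Pi(P)$ for the law of the output when the records are i.i.d. from $P$.

**Theorem 4.4 (No free lunch under collusion).** Let $Q$, $R$ and $P_\theta$ be distributions on $\mathcal X$, with $\theta$ random, and put
$$\sigma=\sup_{f:\mathcal X\to[0,1]}\mathbb E_\theta|P_\theta f-Qf|.$$
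For every $(\varepsilon,\delta,t)$-private protocol and every $\lambda\in[0,1]$,
$$\mathbb E_\theta\,\mathrm{TV}\Big(\Pi\big(\lambda P_\theta+(1-\lambda)R\big),\ \Pi\big(\lambda Q+(1-\lambda)R\big)\Big)\le \Pr[\mathrm{Bin}(n,\lambda)>w]+w\,(e^{\varepsilon}\sigma+2\delta).$$

The proofs are in Appendix B.

### 4.3 Trade-off between Privacy, Utility and Collusion

By a *line* we mean the graph of an affine function $\mathbb F_q\to\mathbb F_q$. In the *planted line problem* there is an unknown line $\ell$. Independently, each user holds with probability $\lambda$ a uniform point of $\ell$ labelled 1, and otherwise a uniform point of $\mathbb F_q^2$ labelled 0. The task is to output $\ell$.

**Theorem 4.5 (Exact threshold).** Fix $\lambda\in(0,1]$ and $\kappa\in[1/2,1)$, and let $t=\lceil\kappa n\rceil$. There are constants $\varepsilon_*,C,q_0,n_0$, depending only on $\lambda$ and $\kappa$, such that the following hold for $q\ge q_0$ and $n\ge n_0$.

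1. Suppose $\kappa<(1+\lambda)/2$. If $\delta\in(0,1/3]$ and $n\ge C\ln(q/\delta)$, some $(\varepsilon_*,\delta,t)$-private protocol recovers every $\ell$ with probability at least $1-\delta$.
2. Suppose $\kappa>(1+\lambda)/2$. For every $\varepsilon$ and every $\delta\le1/(10n)$, an $(\varepsilon,\delta,t)$-private protocol that recovers every $\ell$ with probability at least $2/3$ has $n\ge e^{-\varepsilon}\sqrt q/2$.

The proof is in Appendix C. The honest-majority barrier is the limit $\lambda\to0$ of this threshold.

**Remark:** The constant $\varepsilon_*$ grows as $\kappa$ approaches the threshold. The next section treats arbitrarily small $\varepsilon$.

## 5 Applications

We now apply both bounds to learning. A record is a labelled example $(u,y)\in\mathcal U\times\{0,1\}$. An *agnostic learner* for $\mathcal C$ with accuracy $\alpha$ outputs a hypothesis whose error is at most $\alpha$ above that of the best member of $\mathcal C$.

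The table gives the number of samples for constant $\alpha$ and $\varepsilon$, with $\delta=1/(10n)$.

| Task | $t<n/2$ [2, 4] | $0\le w\le n^{1-c}$ | $w\ge40\alpha n$ |
|---|---|---|---|
| Lines in $\mathbb F_q^2$, all distributions | $O(\log q)$ | $O(\log q)$ | $\Omega(\sqrt q)$ |
| Parities, uniform features | $O(d)$ | $2^{O(d/\log d)}$ | $\Omega(2^{d/2})$ |

### 5.1 Classes with Small Intersections

We identify a concept with its set of positive points. The results of this subsection are proved in Appendix C.

**Theorem 5.1.** There is an absolute constant $C$ with the following property. Let any two concepts of $\mathcal C\subseteq2^{\mathcal U}$ share at most $r$ points, where $r\ge1$. Let $\alpha,\varepsilon\in(0,1]$ and $\delta\in(0,1/3]$. If
$$n\ge \frac{C\,r^2\ln(|\mathcal U||\mathcal C|/\delta)}{\varepsilon^2\alpha^6}\qquad\text{and}\qquad w\le10^{-4}\varepsilon\alpha^2n,$$
then $\mathcal C$ has a proper $(\varepsilon,\delta,t)$-private agnostic learner with accuracy $\alpha$. It succeeds with probability at least $1-\delta$ under every distribution.

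For example, graphs of polynomials of degree at most $r<q$ over $\mathbb F_q$ are learned from $O(r^3\log(q/\delta)/(\varepsilon^2\alpha^6))$ samples. Already for lines, the distribution-free SQ complexity is $q^{\Omega(1)}$ [14]. The tolerated excess has to shrink with $\alpha$, even for improper learners.

**Theorem 5.2.** Let $q\ge10$, $1/q\le\alpha\le1/8$, $\delta\le1/(10n)$ and $w+1\ge40\alpha n$. Every $(\varepsilon,\delta,t)$-private agnostic learner for lines with accuracy $\alpha$ and success probability $2/3$ has $n\ge e^{-\varepsilon}\sqrt q/2$.

**Corollary 5.3.** Fix $\varepsilon=1$, $\delta=1/(10n)$ and an excess $w=w(n)$. If $w(n)\le n^{1-c}$ for a constant $c>0$, lines are agnostically learnable from $\mathrm{poly}(\log q,1/\alpha)$ samples. If $w(n)\ge n^{1-o(1)}$, they are not.

### 5.2 Parities

By a *parity* we mean an affine function $\mathbb F_2^d\to\mathbb F_2$. Parities overlap heavily, so Theorem 5.1 is not useful for them. Instead we run Screen on a chain of subspaces, and each run certifies that the next one is safe.

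**Theorem 5.4.** For each $c\in(0,1)$ there is a constant $C$ such that the following hold for agnostic learning of parities with uniform features, for $d\ge6$.

1. Let $\alpha,\varepsilon\in[2^{-d^{1/3}},1]$, $\delta\in(0,1/3]$, $n\ge2^{Cd/\log d}\ln(1/\delta)$ and $w\le n^{1-c}$. Some $(\varepsilon,\delta,t)$-private protocol achieves accuracy $\alpha$ with probability at least $1-\delta$.
2. Let $\alpha\le1/4$, $\delta\le1/(10n)$ and $w+1\ge40\alpha n$. Every $(\varepsilon,\delta,t)$-private protocol achieving accuracy $\alpha$ with probability $2/3$ has $n\ge e^{-\varepsilon}2^{d/2}/4$.

The proof is in Appendix D.

## 6 Conclusion and Future Work

An honest majority is not necessary for private learning beyond statistical queries. For lines, polynomial learnability survives $n/2+n^{1-c}$ colluders and ends at $n/2+n^{1-o(1)}$. For a line held by a $\lambda$ fraction of the users, the critical fraction at constant privacy is $(1+\lambda)/2$.

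Several questions remain. We do not know whether parities, or all finite classes, have polynomial sample complexity at $t=n/2$. For a fixed small $\varepsilon$, we locate the critical value of $w/n$ for lines only between $\Omega(\varepsilon\alpha^2)$ and $O(\alpha)$. It would also be useful to reduce the communication and to handle users who deviate from the protocol.

## Appendix A. Analysis for the Screening Protocol

**Proof of Lemma 4.1.** If $m\ge h$, then $M>n$ and the users simply publish 0. Assume $m<h$, and fix an integer $N\ge2^{n+1}/\zeta$.

For each $I\subseteq[n]$ of size $M$, let $K=[n]\setminus I$, so that $|K|=2(h-m)-1\ge1$. Run the following test over $\mathbb Z_N$, with independent coins for different $I$.

1. Each $i\in I$ sets $\nu_i=0$ if $z_i=1$, and draws $\nu_i$ uniformly if $z_i=0$.
2. For distinct $i,j\in I$, user $i$ sends a uniform $s_{ij}$ to $j$. User $i$ then sets $\tilde\nu_i=\nu_i+\sum_{j\in I\setminus\{i\}}(s_{ij}-s_{ji})$.
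3. Each $i\in I$ splits $\tilde\nu_i$ uniformly into $|K|$ summands and sends one to each member of $K$. Let $\omega_k$ be the total received by $k\in K$.
4. The committee $K$ uses BGW to decide whether $\sum_k\omega_k=0$, and publishes the answer.

The gate outputs 1 if some test answers yes.

*Correctness.* We have $\sum_k\omega_k=\sum_{i\in I}\nu_i$. If $|z|\ge M$, some $I$ contains only ones, and its test answers yes. Otherwise every $I$ contains a zero, and each test answers yes with probability $1/N$. A union bound proves part 1.

*Privacy.* We compare the views in one test on $z$ and on $z'$.

Suppose first that $|I\cap H|>m$. Under either input, some member of $I\cap H$ holds a zero, so $\sum_{i\in I\cap H}\nu_i$ is uniform. The masks exchanged inside $I\cap H$ add an independent uniform vector of sum zero. Hence $(\tilde\nu_i)_{i\in I\cap H}$ is uniform, conditionally on the view of $T$ in steps 1 and 2. The joint law of that view and of all the $\tilde\nu_i$ is therefore the same on $z$ and $z'$. Steps 3 and 4 use only the $\tilde\nu_i$ and fresh coins, so the full views have the same law.

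Suppose next that $|I\cap H|\le m$. Then $|K\cap H|\ge h-m>|K|/2$. Since $K$ has an honest member, the summands that $T$ receives from honest users are uniform and independent of the $\tilde\nu_i$. So the view of $T$ in steps 1–3 has the same law on $z$ and $z'$. By BGW, its view in step 4 can be sampled from this earlier view and the answer. Both inputs have at most $2m+w<M$ ones, so the answer is no except with probability $1/N$. The two views are thus within distance $2/N$.

There are at most $2^n$ independent tests, which proves part 2. ∎

**Proof of Theorem 4.2.** Put
$$\pi=\frac{1-\rho}{2}+\rho\beta\in[0,1],\qquad a=\pi h+2\rho\gamma n,\qquad m=\lfloor a\rfloor+1,\qquad \zeta=\frac{\delta}{2|\Theta|}.$$
Independently for each $\theta$, every user $i$ applies randomized response with correlation $\rho$ to $\varphi_\theta(x_i)$ and keeps the result $z_i$ secret. The users run the gate on $z$, and list $\theta$ if it outputs 1.

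For a fixed set $S$ we have $\mathbb E|z_S|=\pi|S|+\rho\Delta_\theta(S)$. By Hoeffding's inequality, a deviation of more than $\rho\gamma n$ in a given direction has probability at most
$$e^{-2\rho^2\gamma^2n}\le\frac{\delta}{8|\Theta|}.\tag{1}$$
The bound on $n$ also gives $\rho\gamma n\ge3$.

*Utility.* The threshold of the gate satisfies
$$2a+w<M\le2a+w+3,\qquad\text{where}\quad 2a+w=\pi n+(1-\pi)w+4\rho\gamma n .$$
With probability at least $1-\delta$, all gates are correct and every $|z|$ is within $\rho\gamma n$ of its mean. On this event:

- If $\Delta_\theta\ge w/\rho+6\gamma n$, then $|z|\ge\pi n+w+5\rho\gamma n\ge M$.
- If $\Delta_\theta\le3\gamma n$, then $|z|\le\pi n+4\rho\gamma n<M$.

*Privacy.* Let $x,x'$ differ at $i\in H$. Call $\theta$ *heavy* if $\Delta_\theta(H\setminus\{i\})>\gamma n$ or $\Delta_\theta(T)>\gamma n$. This does not depend on record $i$, and at most $2L$ queries are heavy.

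For a heavy query, the view is obtained by post-processing the randomized bit of user $i$. The joint views over all heavy queries are therefore $(2L\varepsilon_\rho,0)$-close.

For any other query, couple the two executions so that their bits agree outside $i$. Since $t=h+w$,
$$\mathbb E|z_{H\setminus\{i\}}|\le a-\rho\gamma n,\qquad \mathbb E|z_T|\le a+w-\rho\gamma n .$$
By (1), except with probability $\delta/(4|\Theta|)$, both executions have $|z_H|\le m$ and $|z_T|\le m+w$. By Lemma 4.1, the two views for this query are within total variation distance $\delta/|\Theta|$.

The queries use independent coins, so the non-heavy ones contribute at most $\delta$ in total. The full views are $(2L\varepsilon_\rho,\delta)$-close. ∎

The applications need two more standard facts.

**Lemma A.1 (Local counts).** Consider $k$ Boolean queries, of which any record satisfies at most $s$, and let $\varepsilon\le1$. There is an $(\varepsilon,0,n-1)$-private protocol that publishes all $k$ empirical means to within $\eta$ with probability $1-\delta$, provided $n\ge13s^2\ln(2k/\delta)/(\varepsilon\eta)^2$.

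*Proof.* Each user publishes every answer by randomized response with $\varepsilon_\rho=\varepsilon/(2s)$. Two records differ in at most $2s$ answers, which gives privacy. Here $\rho=\tanh(\varepsilon/(4s))\ge\varepsilon/(5s)$. Each debiased mean errs by more than $\eta$ with probability at most $2e^{-2n\rho^2\eta^2}\le\delta/k$. ∎

**Lemma A.2 (Composition with certificates).** Fix $T$, $x$ and $x'$. Let a protocol run in phases, each using only the records, earlier published values and fresh coins. Suppose that after every *safe* history, the views in phase $j$ on $x$ and $x'$ are $(\varepsilon_j,\delta_j)$-close. Suppose also that on $x$, an unsafe history occurs with probability at most $\delta_0$. Then the inequality of Definition 3.1 holds with parameters $\sum_j\varepsilon_j$ and $\delta_0+\sum_j\delta_j$.

*Proof.* Modify the execution on $x$ so that any phase following an unsafe history uses $x'$. This changes the law of the view by at most $\delta_0$ in total variation. After every history, phase $j$ of the modified execution is $(\varepsilon_j,\delta_j)$-close to phase $j$ on $x'$. Basic adaptive composition [16], under which both parameters add, completes the proof. ∎

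## Appendix B. Lower Bounds under Collusion

**Proof of Lemma 4.3.** Fix the complete conversation on every channel. The execution produces these conversations exactly when each user sends its prescribed messages on receiving its prescribed messages. Records and coins are independent across users. The probability of the conversations is therefore a product of one factor per user, and each factor depends only on that user's conversations and the law of its record.

Summing over the conversations inside each side of a cut gives
$$M_j=G_jF_j,$$
where $G_j$ and $F_j$ are nonnegative functions of $V_j$. They collect the factors of users $1,\dots,j$ and of users $j+1,\dots,n$, respectively. When users $1,\dots,j$ switch, the law of $V_j$ becomes $\tilde G_jF_j$, with the same $F_j$.

Write $V_{j-1}=(v,b)$ and $V_j=(v,a)$. Here $b$ and $a$ are the conversations of $j$ with earlier and later users, and $v$ contains those between earlier and later users. Let $A(a,b)$ be the factor of user $j$ under its alternative law. Then
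$$\tilde G_j(v,a)=\sum_b\tilde G_{j-1}(v,b)\,A(a,b).$$
When only $j$ switches, the law of $(v,a,b)$ is
$$\mu(v,a,b)=G_{j-1}(v,b)\,A(a,b)\,F_j(v,a),$$
and its marginals on $(v,b)$ and $(v,a)$ are $\mu_j^-$ and $\mu_j^+$.

Define $\Gamma=(1-\tilde G_{j-1}/G_{j-1})_+$ where $G_{j-1}>0$, and $\Gamma=0$ elsewhere. This is a $[0,1]$-valued function of $(v,b)$. It satisfies $\tilde G_{j-1}\ge(1-\Gamma)G_{j-1}$, and
$$\mathbb E_{M_{j-1}}\Gamma=\sum_{v,b}(G_{j-1}-\tilde G_{j-1})_+F_{j-1}=D_{j-1}.$$
The first property gives $\tilde G_j(v,a)F_j(v,a)\ge\sum_b(1-\Gamma(v,b))\,\mu(v,a,b)$. Hence
$$\mathrm{TV}(\mu_j^+,\tilde G_jF_j)=\sum_{v,a}(\mu_j^+-\tilde G_jF_j)_+\le\mathbb E_{\mu_j^-}\Gamma\le D_{j-1}+\mathrm{TV}(\mu_j^-,M_{j-1}).$$
The triangle inequality through $\mu_j^+$ proves the lemma. ∎

The next lemma is a bounded-ratio contraction in the style of [1, 5].

**Lemma B.1.** Let $W$ be a channel on $\mathcal X$ that does not depend on $\theta$, and whose rows are pairwise $(\varepsilon,\delta)$-close. Then $\mathbb E_\theta\mathrm{TV}(P_\theta W,QW)\le e^\varepsilon\sigma/2+\delta$.

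*Proof.* Fix $x_0\in\mathcal X$, and write
$$\min\{W(v|x),\,e^\varepsilon W(v|x_0)\}=e^\varepsilon W(v|x_0)\,f_v(x),\qquad f_v:\mathcal X\to[0,1].$$
This truncation removes mass at most $\delta$ from each row. Therefore
$$\mathrm{TV}(P_\theta W,QW)\le\delta+\frac{e^\varepsilon}{2}\sum_vW(v|x_0)\,|P_\theta f_v-Qf_v|.$$
Averaging over $\theta$ gives the claim. ∎

**Proof of Theorem 4.4.** Condition on the set $I$ of users drawn from the first component of the mixture. It has the same law in both experiments and is independent of $\theta$. If $|I|>w$, bound the distance by 1.

Otherwise order the users so that $I=\{h+1,\dots,J\}$, with $h\le J\le h+w=t$. Users in $I$ have reference law $Q$ and alternative law $P_\theta$. For the other users both laws are $R$. Then $D_h=0$. The published output crosses every nontrivial cut, so the distance between the two output laws is at most $D_J$.

Let $j\in I$. The coalition $\{1,\dots,j-1\}$ sees $V_{j-1}$, and the coalition $\{j+1,\dots,n\}$ sees $V_j$. Both have size at most $t$ and exclude $j$. When the other records follow their reference laws, the channels $x_j\mapsto V_{j-1}$ and $x_j\mapsto V_j$ therefore have $(\varepsilon,\delta)$-close rows. They do not depend on $\theta$. Lemmas 4.3 and B.1 give
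$$\mathbb E_\theta D_j\le\mathbb E_\theta D_{j-1}+e^\varepsilon\sigma+2\delta .$$
Sum over $j\in I$ and average over $I$. ∎

## Appendix C. Analysis for Classes with Small Intersections

**Proof of Theorem 5.1.** Put $\gamma=\alpha/20$, $L=2/\gamma$ and $\tau=\gamma^2/(5r)$. Choose $\rho$ so that $2L\varepsilon_\rho=\varepsilon/3$. Then $\rho=\tanh(\varepsilon\gamma/24)\ge\varepsilon\gamma/25$, and the hypothesis on $w$ gives $w\le\rho\gamma n$.

Let $p(u,y)$ be the empirical frequency of $(u,y)$, and let $p(u)=p(u,0)+p(u,1)$. Minimizing the empirical error over $\mathcal C$ is the same as maximizing
$$\mathrm{score}(c)=\sum_{u\in c}\big(p(u,1)-p(u,0)\big).$$

The protocol has three phases, each with privacy parameter $\varepsilon/3$ and failure parameter $\delta/4$.

1. Estimate every $p(u,y)$ to within $\gamma\tau/8$, using Lemma A.1 with $s=1$. Let $B$ be the set of points whose estimate of $p(u)$ is at least $\tau/2$.
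2. Run Screen with $\beta=0$ on the queries $\varphi_c(u,y)=\mathbf 1\{u\in c\setminus B\}$, $c\in\mathcal C$.
3. If more than $L$ concepts are listed, output a fixed concept. Otherwise use Lemma A.1 to estimate, to within $\gamma$, the mass of $(c\setminus B)\times\{y\}$ for each listed $c$ and each label $y$.

Estimate the part of each score inside $B$ from phase 1. Estimate the part outside $B$ from phase 3 if $c$ is listed, and by zero if it is not. Output a concept with the largest estimated score. The bound on $n$ meets the requirements of all three phases.

*List-boundedness.* Suppose phase 1 is accurate. Then $p(u)\ge\tau/4$ on $B$, so $|B|\le4/\tau$. Also $p(u)\le\tau$ off $B$, so at most $r\tau n$ users satisfy any two given queries of phase 2.

Suppose that $k=\lfloor L\rfloor+1\le3/\gamma$ queries were each satisfied by more than $\gamma n$ users. Inclusion–exclusion would give
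$$n\ge k\gamma n-\binom k2r\tau n>2n-0.9n,$$
which is false. Since $\beta=0$, we have $\Delta_c(S)\le\Delta_c$ for every $S$. So the dataset is $(\gamma,L)$-list-bounded.

*Privacy.* Phases 1 and 3 are private after every history. Phase 2 is private whenever phase 1 was accurate, which on every dataset fails with probability at most $\delta/4$. Lemma A.2 applies.

*Utility.* Suppose all three phases are accurate. Listed concepts have $\Delta_c>\gamma n$, so there are at most $L$ of them. An unlisted concept has mass less than $7\gamma$ outside $B$. The error of a score inside $B$ is at most $(4/\tau)(\gamma\tau/4)=\gamma$. So every score is estimated to within $8\gamma$.

With probability $1-\delta/4$, all empirical errors are within $\gamma$ of the true errors. The excess error of the output is then at most $16\gamma+2\gamma\le\alpha$. ∎

For the lower bounds, let $U_\ell$ and $U$ be the uniform laws on a line $\ell$ and on the plane.

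**Lemma C.1.** Run an $(\varepsilon,\delta,t)$-private protocol on the planted line problem with a uniformly random $\ell$. Assume $q\ge10$, $\delta\le1/(10n)$ and $\Pr[\mathrm{Bin}(n,\lambda)>w]\le1/10$. If with probability at least $2/3$ the protocol outputs $g:\mathbb F_q^2\to\{0,1\}$ with $U_\ell g-Ug\ge1/2$, then $n\ge e^{-\varepsilon}\sqrt q/2$.

*Proof.* The values of a random affine function are uniform and pairwise independent. So for each fixed $f:\mathbb F_q^2\to[0,1]$, the variable $U_\ell f$ has mean $Uf$ and variance at most $1/(4q)$.

Apply Theorem 4.4, taking $P_\ell$ to be $U_\ell$ with label 1, $Q$ to be $U$ with label 1, and $R$ to be $U$ with label 0. Then $\sigma\le1/(2\sqrt q)$.

Under $\lambda Q+(1-\lambda)R$ the output is independent of $\ell$. By Chebyshev's inequality it then succeeds with probability at most $1/q\le1/10$. Since $w\le n$,
$$\frac23\le\frac1{10}+\frac1{10}+\frac{ne^\varepsilon}{2\sqrt q}+\frac15,$$
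and the claim follows. ∎

**Proof of Theorem 4.5.** For part 1, we have $2\kappa-1<\lambda$. Choose constants $\rho,\gamma\in(0,1)$ with
$$(2\kappa-1)/\rho+8\gamma\le\lambda .$$
As $w\le(2\kappa-1)n+2$, we get $w/\rho+6\gamma n\le(\lambda-\gamma)n$ for large $n$.

Run phases 1 and 2 above with these $\rho$ and $\gamma$, with $\tau=\gamma^2/5$, and with privacy parameter 1 in phase 1. The same argument gives $(\varepsilon_*,\delta,t)$-privacy with $\varepsilon_*=1+4\varepsilon_\rho/\gamma$.

Under the planted law, each point and each line other than $\ell$ has probability at most $1/q$, while $\ell$ has probability at least $\lambda$. Take $q_0\ge16/\tau$ and $C$ large. By Hoeffding's inequality, with probability $1-\delta/4$ the empirical masses are:

- at most $\tau/8$ for every point;
- at most $2\gamma$ for every line other than $\ell$;
- at least $\lambda-\gamma$ for $\ell$.

If both phases are also accurate, then $B=\emptyset$ and the list is exactly $\{\ell\}$.

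For part 2, we have $w\ge(2\kappa-1)n$ and $2\kappa-1>\lambda$. Hence $\Pr[\mathrm{Bin}(n,\lambda)>w]\le1/10$ for $n\ge n_0$. The indicator $g$ of $\ell$ has $U_\ell g-Ug=1-1/q$, so Lemma C.1 applies. ∎

**Proof of Theorem 5.2.** Use the planted law with $\lambda=4\alpha\le1/2$. The line $\ell$ has error at most $1/q\le\alpha$, so a successful hypothesis $g$ has error at most $\lambda/2$. Its error is
$$(1-\lambda)\,Ug+\lambda(1-U_\ell g)\ \ge\ \lambda\,(1-U_\ell g+Ug),$$
so $U_\ell g-Ug\ge1/2$. Markov's inequality gives $\Pr[\mathrm{Bin}(n,\lambda)>w]\le\lambda n/(w+1)\le1/10$. Now apply Lemma C.1. ∎

**Proof of Corollary 5.3.** If $w\le n^{1-c}$, the condition on $w$ in Theorem 5.1 holds once $n\ge(10^4/\alpha^2)^{1/c}$.

For the converse, set $\alpha=1/\ln q$. A polynomial learner then has $n\le(\ln q)^K$ for some constant $K\ge1$. The hypothesis on $w$ gives a constant $c_0>0$ such that $w(n)+1\ge c_0n^{1-1/(2K)}$ for all $n$. So for large $q$,
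$$\frac{w+1}{n}\ge \frac{c_0}{\sqrt{\ln q}}\ge40\alpha .$$
Theorem 5.2 forces $n=\Omega(\sqrt q)$, a contradiction. ∎

## Appendix D. Analysis for Parities

**Proof of Theorem 5.4, part 1.** Let $k=\lceil\frac12\log_2d\rceil$ and $s=\lceil d/k\rceil$. Let $\Lambda_j\subseteq\mathbb F_2^d$ consist of the vectors supported on the first $\min\{js,d\}$ coordinates. Thus $\Lambda_0=\{0\}$ and $\Lambda_k=\mathbb F_2^d$. Define
$$\gamma_{k+1}=\frac{\alpha}{11},\qquad\gamma_j=\frac{\gamma_{j+1}^2}{5}\quad(1\le j\le k),\qquad L=\frac{2^s}{\gamma_1^2},$$
and choose $\rho$ so that $2L\varepsilon_\rho=\varepsilon/(k+2)$.

We have $\gamma_1\ge(\alpha/55)^{2^k}$ and $2^k\le2\sqrt d$. Hence $1/\gamma_1=2^{O(d^{5/6})}$ and $1/(\rho\gamma_1)=2^{O(d/\log d)}$. For large $C$, all the sample requirements below are met, and $w\le n^{1-c}\le\rho\gamma_1n$.

The protocol has $k+2$ phases, each with privacy parameter $\varepsilon/(k+2)$ and failure parameter $\delta'=\delta/(2k+4)$. Screen is always run with $\beta=1/2$. To *stop* means to output a fixed parity.

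- In phase $j\le k$, run Screen with $\gamma_j$ on the queries $\mathbf 1\{\langle\theta,u\rangle=b\}$, for $\theta\in\Lambda_j\setminus\{0\}$ and $b\in\mathbb F_2$. Stop if the list is nonempty.
- In phase $k+1$, run Screen with $\gamma_{k+1}$ on the queries $\mathbf 1\{\langle\theta,u\rangle+b=y\}$, for all $\theta$ and $b$. Stop if more than $L$ are listed.
- In phase $k+2$, add the two constant parities to the list. Estimate the agreement of each listed parity with the labels to within $\gamma_{k+1}$ by Lemma A.1, and output the best.

*Certificates.* Write $\chi_\theta(u)=(-1)^{\langle\theta,u\rangle}$. Say that the dataset is *certified for phase $j$* if
$$\Big|\sum_{i=1}^n\chi_\theta(u_i)\Big|\le3\gamma_j^2n\qquad\text{for all }\theta\in\Lambda_{j-1}\setminus\{0\}.\tag{2}$$
This is vacuous for $j=1$. Suppose phase $j-1\le k$ is accurate and returns an empty list. Then all its queries have $\Delta<7\gamma_{j-1}n$. Using both values of $b$, the left side of (2) is at most $14\gamma_{j-1}n\le3\gamma_j^2n$, so (2) holds.

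We claim that (2) makes the dataset $(\gamma_j,L)$-list-bounded for phase $j\le k+1$. Write each query as $(1+\psi)/2$. Then $\psi=\pm\chi_\theta(u)$ for $j\le k$, and $\psi=\pm\chi_\theta(u)(-1)^y$ for $j=k+1$.

Fix $S\subseteq[n]$. Take $N\ge1$ queries with $\Delta(S)>\gamma_jn$ whose vectors $\theta$ lie in one coset of $\Lambda_{j-1}$. These vectors are distinct, because $\psi$ and $-\psi$ cannot both have a positive sum on $S$. So the product of two of these functions is $\pm\chi_\theta$ for some nonzero $\theta\in\Lambda_{j-1}$.

Let $\Psi$ be the sum of the $N$ functions. By Cauchy–Schwarz and (2),
$$2\gamma_jnN<\sum_{i\in S}\Psi(x_i)\le\Big(n\sum_{i=1}^n\Psi(x_i)^2\Big)^{1/2}\le n\big(N+3\gamma_j^2N^2\big)^{1/2}.$$
Thus $N<1/\gamma_j^2$. At most $2^s$ cosets occur, which proves the claim.

*Privacy.* On any dataset, the probability of ever running a phase $j\le k+1$ for which (2) fails is at most $k\delta'$. The last phase is private after every history. Theorem 4.2 and Lemma A.2 give $(\varepsilon,\delta,t)$-privacy.

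*Utility.* With uniform features, the following hold together with probability at least $1-\delta$:

- every phase is accurate;
- every query of the first $k$ phases has $\Delta\le\gamma_1n$;
- every parity has empirical agreement within $\gamma_{k+1}$ of its true agreement.

On this event the protocol never stops early. The empirically best parity is listed unless its agreement is below $1/2+7\gamma_{k+1}$, and one of the two constants has empirical agreement at least $1/2$. The excess error of the output is therefore at most $(7+2+2)\gamma_{k+1}=\alpha$. ∎

**Proof of Theorem 5.4, part 2.** Let $\theta$ be uniform in $\mathbb F_2^d$, and let $P_\theta$ be the law of $(u,\langle\theta,u\rangle)$ for uniform $u$. Let $Q=R$ be uniform on $\mathbb F_2^{d+1}$, and let $\lambda=4\alpha$.

The numbers $P_\theta f-Qf$ are Fourier coefficients of $f$ at distinct characters, so Parseval's identity gives $\sigma\le2^{-d/2}$.

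Under $\lambda P_\theta+(1-\lambda)Q$, a hypothesis whose correlation with $\chi_\theta$ is $\xi$ has error $(1-\lambda\xi)/2$. Accuracy $\alpha$ therefore requires $\xi\ge1/2$. By Parseval's identity, a fixed hypothesis achieves this for at most four values of $\theta$. Theorem 4.4 and Markov's inequality now give
$$\frac23\le4\cdot2^{-d}+\frac1{10}+ne^\varepsilon2^{-d/2}+\frac15 .$$
For $d\ge6$ this implies $n\ge e^{-\varepsilon}2^{d/2}/4$. ∎
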